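# A Short Proof that Rational Kernels Separate Exactly the Stochastic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Kontorovich, and Mohri proved that a language is linearly separable with a positive definite symmetric rational kernel if and only if it is stochastic. Their proof relies on Turakainen's conversion of weighted automata into probabilistic automata. We give a short proof that uses only elementary linear algebra. The states of our probabilistic automaton are functions that sum to zero. A constant can therefore be added to all the coefficients of any linear combination of them, and this single step removes the negative weights and equalizes the row sums. The proof covers real and rational weights and transducers with $\epsilon$-cycles. We also treat integer weights and Rabin's original model of automata.

## 1 Motivation

Cortes, Kontorovich, and Mohri [4] studied the languages defined by a hyperplane in the feature space of a *rational kernel*, a string kernel computed by a weighted transducer. Their main theorem identifies these languages with Rabin's *stochastic languages* [8].

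The difficult direction starts from a separating function, whose weights have arbitrary signs, and must produce transition probabilities. In [4], the function is turned into a weighted automaton by composition and projection, and the rest is left to a theorem of Turakainen [10, 11]. The classical proof of that theorem borders the transition matrices so that their row and column sums vanish, adds a multiple of the all-ones matrix, and shows that the mixed terms in every product cancel. It must also adjust the initial and final vectors. Rote [9] gives a recent account of the method.

The shortest proof of the conversion that we know is due to Chen and Wu [3, Proposition 3.1], and adds only one state. They choose an isomorphism onto the hyperplane of vectors with coordinate sum zero, subject to a condition on the final vector. They transport each transition to that hyperplane and extend it along a direct sum. They then perturb both the uniform transition matrix and the uniform initial distribution, and check by induction that the perturbation simulates the given automaton. Chen [2, Theorem 2.5] gives a version over any subfield of $\mathbb{R}$. Vahanwala [12] had earlier used a similar decomposition for one-letter alphabets.

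These proofs first build stochastic matrices and then verify what their products compute. We start instead from linear equations that already compute the separating function, written in terms of functions $g_0,\dots,g_r$ with

$$g_0+g_1+\cdots+g_r=0.$$

Adding a constant to all the coefficients of such an equation leaves it true. We can thus make the coefficients non-negative with a common sum, and no simulation remains to be verified. The argument needs no embedding, no column sums, no invariant distribution, and no perturbed initial vector. The equations themselves come from cutting the paths of the kernel's transducer in two, which replaces composition, projection, and $\epsilon$-removal.

Several ingredients are not ours. Adding a large constant and rescaling by $c^{|x|}$ are Turakainen's ideas. Our matrices end up being of the same kind as those of [2, 3], and the bound on the number of states is already found there. The use of the Hankel rank is classical [1, 6], as is taking the generators of an invariant convex set as states [7]. A basis together with the negative of its sum is the standard minimal positive spanning set [5]. For the easy direction we use the rank-one kernel of [4], with the cut-point moved into the offset. Our contribution is the shorter argument.

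Section 2 fixes the notation. Section 3 contains the whole proof. Section 4 gives an example and treats two variants of the definitions.

## 2 Preliminaries

This section recalls the definitions used in [4]. Throughout, $\Sigma$ is a finite alphabet, $\epsilon$ is the empty string, and $\mathbb{K}$ is $\mathbb{R}$ or $\mathbb{Q}$. Integer weights are treated in Section 4.3.

### 2.1 Weighted Transducers

**Definition 1.** A *weighted transducer* $U$ over $\mathbb{K}$ has a finite set of states, some initial states with initial weights, some final states with final weights, and finitely many transitions. A transition carries an input label, an output label, and a weight. Each label is a symbol or $\epsilon$, and all weights are in $\mathbb{K}$.

A path is *successful* if it leads from an initial state to a final state. Its weight is the product of its initial, transition, and final weights. The value $U(x,y)$ is the sum of the weights of the successful paths with input $x$ and output $y$. As in [4], transducers are *regulated*: each of these unordered sums is well-defined, that is, absolutely convergent, and lies in $\mathbb{K}$.

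Exchanging the input and output labels of $U$ gives its inverse $U^{-1}$. A *weighted automaton* is defined like a transducer, without output labels.

### 2.2 Probabilistic Automata

A square matrix is *stochastic* if its entries are non-negative and each row sums to one.

**Definition 2.** A weighted automaton $A$ is *probabilistic* if it has no negative weight and no $\epsilon$-transition, and the matrix $P_a$ of the transitions labeled $a$ is stochastic for each $a\in\Sigma$. A language is $\mathbb{K}$-*stochastic* if it equals $\{x : A(x)>\lambda\}$ for such an automaton over $\mathbb{K}$ and a *cut-point* $\lambda\in\mathbb{K}$, $\lambda>0$.

For $x=a_1\cdots a_k$, write $P_x=P_{a_1}\cdots P_{a_k}$, with $P_\epsilon$ the identity. Then $A(x)=\iota^{\top}P_x\,\rho$, where $\iota$ and $\rho$ are the vectors of initial and final weights. The all-ones vector satisfies $P_x\mathbf{1}=\mathbf{1}$.

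## 3 Characterization of Linearly Separable Languages

This section shows that a separating function has finite rank, and then derives the theorem.

### 3.1 Rational Kernels and Rank

A kernel $K:\Sigma^*\times\Sigma^*\to\mathbb{K}$ is *rational* if it is computed by a weighted transducer over $\mathbb{K}$. The positive definite symmetric (PDS) rational kernels of [4] are the rational kernels of the form $K=T\circ T^{-1}$ for a transducer $T$, that is,

$$K(x,y)=\sum_z T(x,z)\,T(y,z).$$

A language $L$ is *linearly separable* by $K$ if $L=\{x:f(x)>0\}$ for some

$$f(x)=\sum_{i=1}^m\alpha_iK(x_i,x)+b,\qquad x_i\in\Sigma^*,\quad \alpha_i,b\in\mathbb{K}. \tag{1}$$

The *rank* of a function $f:\Sigma^*\to\mathbb{K}$ is the rank of its Hankel matrix $(f(uv))_{u,v\in\Sigma^*}$. Rank is determined by minors, so a rational matrix has the same rank over $\mathbb{Q}$ as over $\mathbb{R}$.

**Lemma 1.** *If $K$ is rational, then the function $f$ in (1) has finite rank.*

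*Proof.* Rank is subadditive and a constant has rank at most one. It thus suffices to consider $x\mapsto K(y,x)$ for a fixed $y$.

In a transducer computing $K$, cut each successful path labeled $(y,uv)$ after its shortest prefix with output $u$. Record the pair $s=(q,k)$, where $q$ is the state at the cut and $k\le |y|$ is the number of input symbols read so far. There are finitely many such pairs. For a given $s$, the possible first pieces depend only on $u$, the possible second pieces depend only on $v$, and any first piece can be followed by any second piece. Hence

$$K(y,uv)=\sum_s\varphi_s(u)\,\psi_s(v), \tag{2}$$

where $\varphi_s(u)$ and $\psi_s(v)$ are the total weights of the first and second pieces, including the initial and final weight respectively. (If one of these totals does not converge absolutely, set it to $0$. Every term of the other is then zero, since the transducer is regulated, so (2) still holds.) The Hankel matrix is therefore a finite sum of matrices of rank at most one. □

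### 3.2 Separable Languages and Stochastic Languages

The equivalence of the first and third statements below is Theorem 1 of [4].

**Theorem 1.** *For a language $L\subseteq\Sigma^*$, the following are equivalent:*

1. *$L$ is linearly separable by a PDS rational kernel $K=T\circ T^{-1}$ over $\mathbb{K}$;*
2. *$L$ is linearly separable by a rational kernel over $\mathbb{K}$;*
3. *$L$ is $\mathbb{K}$-stochastic.*

*Proof.* The empty language has all three properties, so assume $L\neq\emptyset$. Statement 1 is a special case of statement 2.

*2 implies 3.* Let $L=\{x:f(x)>0\}$ with $f$ as in (1), and let $V$ be the $\mathbb{K}$-span of the functions $x\mapsto f(ux)$, $u\in\Sigma^*$. By Lemma 1, $V$ has finite dimension $r$. Choose a basis $g_1=f,g_2,\dots,g_r$ of $V$ and put

$$g_0=-(g_1+\cdots+g_r).$$

If $g\in V$ and $a\in\Sigma$, then $x\mapsto g(ax)$ is in $V$, as one sees by replacing $u$ with $ua$. So there are matrices $M_a$ over $\mathbb{K}$ such that

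$$g_i(ax)=\sum_{j=0}^r M_a(i,j)\,g_j(x)\qquad(0\le i\le r,\ x\in\Sigma^*). \tag{3}$$

Since the $g_j$ sum to zero, **adding the same constant to all the entries of a row of $M_a$ preserves (3)**. For a positive integer $c$, add to each row the constant that makes its sum $c$. These finitely many constants tend to infinity with $c$, so for large $c$ all the entries become non-negative. We may thus assume that $M_a=cP_a$ with $P_a$ stochastic.

With $\mathbf{g}=(g_0,\dots,g_r)^{\top}$, equation (3) reads $\mathbf{g}(ax)=cP_a\,\mathbf{g}(x)$, so $\mathbf{g}(x)=c^{|x|}P_x\,\mathbf{g}(\epsilon)$. Let $A$ have the transition matrices $P_a$, the single initial state $1$ with weight one, and the final weights $\rho=\frac12\mathbf{1}+\delta\,\mathbf{g}(\epsilon)$. Here $\delta>0$ is rational and small enough for these weights to lie in $[0,1]$. Then

$$A(x)=(P_x\rho)_1=\frac12+\frac{\delta\,f(x)}{c^{|x|}}, \tag{4}$$

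and $L=\{x:A(x)>\frac12\}$.

*3 implies 1.* Let $L=\{x:A(x)>\lambda\}$ with $A$ probabilistic and $\lambda>0$. Let $T$ be $A$ with output $\epsilon$ on every transition. Then $K=T\circ T^{-1}$ is the PDS kernel $K(x,y)=A(x)A(y)$. It is rational, being computed by the transducer that runs $T$ and then $T^{-1}$. For any $x_1\in L$ we have $A(x_1)>0$, so

$$L=\{x:K(x_1,x)-\lambda A(x_1)>0\}.\qquad\square$$

The construction of $A$ uses nothing about $f$ except that its rank $r$ is finite, and it produces $r+1$ states. It therefore also proves Turakainen's theorem, with the number of states obtained in [2, 3].

## 4 Example and Variants

This section illustrates the construction and shows that the characterization holds under other conventions. None of it is needed for Theorem 1.

### 4.1 Example of the Construction

Let $\Sigma=\{a,b\}$, and let $|x|_a$ be the number of occurrences of $a$ in $x$. Consider the counting kernel $K(x,y)=|x|_a|y|_a+|x|_b|y|_b$ of [4, Section 4.2] and the function

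$$f(x)=K(a,x)-K(b,x)=|x|_a-|x|_b.$$

Take $g_1=f$, $g_2=1$, and $g_0=-f-1$. With indices in the order $0,1,2$, equation (3) holds for

$$M_a=\begin{pmatrix}1&0&-1\\0&1&1\\0&0&1\end{pmatrix},\qquad M_b=\begin{pmatrix}1&0&1\\0&1&-1\\0&0&1\end{pmatrix}.$$

Raising each row to the sum $c=3$ and dividing by $3$ gives

$$P_a=\frac19\begin{pmatrix}6&3&0\\1&4&4\\2&2&5\end{pmatrix},\qquad P_b=\frac19\begin{pmatrix}4&1&4\\3&6&0\\2&2&5\end{pmatrix}.$$

For $\delta=\frac12$ the final weights are $(0,\frac12,1)$, and $A(x)=\frac12+\frac12\,3^{-|x|}(|x|_a-|x|_b)$.

### 4.2 Automata without Final Weights

Definition 2, like that of [4], allows initial and final weights. Rabin's original automata [8] have one initial state and a set of accepting states. A suitable basis yields this form as well.

**Corollary 1.** *In Theorem 1, the automaton can be required to have a single initial state, of weight one, and final weights in $\{0,1\}$.*

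*Proof.* The empty language is trivial, so let $L=\{x:f(x)>0\}\ne\emptyset$ with $f$ of finite rank. If $f(\epsilon)=0$, change that value to $-1$. This preserves $L$ and alters one entry of the Hankel matrix, so the rank stays finite.

By adding multiples of $f$ to $g_2,\dots,g_r$, choose the basis so that $g_i(\epsilon)=f(\epsilon)$ for $1\le i\le r$. Then $g_0(\epsilon)=-rf(\epsilon)$, so the final weights take exactly two values, one on each side of $\frac12$. Apply to the final weights and to the cut-point the increasing affine map sending these two values to $0$ and $1$. Since $A(x)$ is an average of the final weights, the language is unchanged. □

### 4.3 Integer Weights

The definitions of [4] also allow weights in $\mathbb{Z}$. An integer stochastic matrix has a single non-zero entry in each row, equal to one, so probabilistic automata over $\mathbb{Z}$ define only regular languages. The language of Section 4.1 is separable over $\mathbb{Z}$ and is not regular. For integer kernels, "stochastic" must therefore allow fractional probabilities. The precise statement is as follows.

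**Corollary 2.** *A language is linearly separable over $\mathbb{Z}$ by a PDS rational kernel $T\circ T^{-1}$ if and only if it is $\mathbb{Q}$-stochastic.*

*Proof.* One direction follows from Theorem 1, since $\mathbb{Z}\subset\mathbb{Q}$. For the other, let $L=\{x:A(x)>\lambda\}$ over $\mathbb{Q}$. We may assume $L\neq\emptyset$.

Add to $A$ an isolated state with initial weight $1$, final weight $-\lambda$, and a loop of weight $1$ for each symbol. Multiply all initial, transition, and final weights by a common denominator $d>0$. The resulting integer automaton computes $S(x)=d^{|x|+2}(A(x)-\lambda)$. As in Theorem 1, $K(x,y)=S(x)S(y)$ is a PDS rational kernel of the form $T\circ T^{-1}$. For any $x_1\in L$, we have $L=\{x:K(x_1,x)>0\}$. □

## 5 Conclusion

The characterization of Cortes, Kontorovich, and Mohri follows from two elementary facts. Cutting the paths of a transducer shows that the shifts of a separating function span a finite-dimensional space. When that space is spanned by functions that sum to zero, the shifts can be written as a common positive multiple of stochastic matrices. These matrices are the transitions of the required automaton.

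## References

1. J. W. Carlyle and Azaria Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5:26–40, 1971.
2. Zeyu Chen. Behavioral Memory under Symmetry in One-Way Quantum Automata. arXiv:2609.01451, 2026.
3. Zeyu Chen and Junde Wu. The State Cost of Classical Simulation of One-Way General Quantum Finite Automata. arXiv:2604.07058, 2026.
4. Corinna Cortes, Leonid Kontorovich, and Mehryar Mohri. Learning Languages with Rational Kernels. In *Proceedings of the 20th Annual Conference on Learning Theory (COLT 2007)*. Springer, 2007.
5. Chandler Davis. Theory of positive linear dependence. *American Journal of Mathematics*, 76:733–746, 1954.
6. Michel Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222, 1974.
7. Alex Heller. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics*, 36:1286–1291, 1965.
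8. Michael O. Rabin. Probabilistic automata. *Information and Control*, 6:230–245, 1963.
9. Günter Rote. Probabilistic Finite Automaton Emptiness is undecidable. arXiv:2405.03035, 2024.
10. Paavo Turakainen. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21(2):303–309, 1969.
11. Paavo Turakainen. Word-functions of stochastic and pseudo stochastic automata. *Annales Academiae Scientiarum Fennicae, Series A I Mathematica*, 1:27–37, 1975.
12. Mihir Vahanwala. Skolem and Positivity Completeness of Ergodic Markov Chains. arXiv:2305.04881, 2023.
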